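# Uniform residual error bounds for physics-informed neural networks under imperfect contact, with a sharp angle condition for polygons and polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the physics-informed neural network (PINN) of Oh and Jo for steady heat conduction in two Lipschitz phases in $\mathbb R^d$, $d=2,3$, with conductivities $k^\pm$ and Kapitza constant $\alpha>0$. Their error bound contains square roots of residuals, and its constant depends on $k^\pm$, $\alpha$, and the $C^1$-norms of the solution and the network. We assume that the domain is convex or $C^1$ wherever the interface meets its boundary, or that the phases are polygons or polyhedra with contact angles less than $\pi$. We then bound the squared error, in the piecewise $H^{1/2}$-norm and a weighted $H^1$-seminorm, linearly by the integral residual. Two residual terms carry the explicit factor $(\alpha+1/k^++1/k^-)^2$, and the remaining constant depends only on the geometry. The bound holds for every weak solution and every network. For boundary data in $H^1$, we also obtain a parameter-uniform bound in the full piecewise $H^1$-norm. It involves the normal derivative of the network, and some such dependence is unavoidable. For polygons and polyhedra the angle condition is necessary: if one contact angle is at least $\pi$, networks of unrestricted width can have residuals tending to zero and converge to a wrong temperature.

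**Keywords:** physics-informed neural network; imperfect contact; error analysis; Lipschitz interface; Rellich identity

**Mathematics Subject Classification:** 65N12, 65N15, 35J25

## 1. Introduction

When two materials are not perfectly bonded, heat crosses their interface at the cost of a temperature drop. In Kapitza's model [1], this drop equals the normal heat flux times a resistance $\alpha$. The resistance may be very small, the conductivities may differ by orders of magnitude, and the interface may have corners or reach the outer boundary. It is therefore desirable to have error estimates that remain valid in these situations.

Physics-informed neural networks (PINNs) [2] approximate the temperature by minimizing the residuals of the governing equations. Using the augmented variable of Hu, Lin and Lai [3], Oh and Jo [4] developed a PINN for the imperfect contact problem. Their main result [4, Theorem 3.3] states that if the solution $T$ is piecewise $H^2\cap C^1$, then every network $T_\theta$ satisfies

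$$\|T-T_\theta\|_{1,\Omega^\pm}^2+\|[T-T_\theta]\|_{0,\Gamma}^2\le C\left(\mathcal R+(\mathcal R^\Gamma)^{1/2}+(\mathcal R^\partial)^{1/2}\right). \tag{1.1}$$

Here $\mathcal R$ is the squared residual of $T_\theta$, and $\mathcal R^\Gamma$, $\mathcal R^\partial$ are its interface and boundary parts. The constant depends on the material parameters and on the $C^1$-norms of $T$ and $T_\theta$. Thus (1.1) does not decide whether a small residual alone forces a small error.

Bounds that are linear in $\mathcal R$ are known for related problems. For smooth domains without an interface, an $L^2$ boundary penalty controls the error in $H^{1/2}$ and in no higher Sobolev norm [5, 6]. For interfaces with prescribed jumps, convergence of a regularized PINN was proved in [7]. More recently, Hu and Wu [8, Theorem 3.1] and Luo et al. [9, Theorem 3.2] bounded the $L^2$-error by the residual, and [8] tracks the conductivities. These two results concern interior interfaces of class $C^2$ or $C^{1,1}$ without contact resistance, and they rest on piecewise $H^2$-regularity.

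In this work, we treat Lipschitz interfaces that may meet the boundary, with arbitrary resistance and contrast. Our geometric hypothesis (Assumption 3.1) concerns only the points where the interface meets $\partial\Omega$. It holds for every partition of a convex or $C^1$ domain into two Lipschitz phases. The contributions are as follows.

1. Under this hypothesis, the squared error in the piecewise $H^{1/2}$-norm and in a weighted $H^1$-seminorm is bounded by an explicitly weighted residual times a purely geometric constant (Theorem 3.8(i)). No smoothness of $T$ and no bound on $T_\theta$ is needed.
2. Under the same hypothesis, and for $T$ piecewise in $H^{3/2}$, we sharpen (1.1) and make its dependence on all parameters explicit (Theorem 3.8(ii)). This regularity is automatic for boundary data in $H^1(\partial\Omega)$.
3. For polygons and polyhedra, vanishing residuals force convergence to $T$ if and only if all contact angles are less than $\pi$ (Corollary 4.5).

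As in (1.1), all statements concern the integral residual rather than its quadrature.

The proofs build on the theory of boundary value problems in Lipschitz domains. The use of Rellich identities for transmission problems is due to Escauriaza, Fabes and Verchota [10]. Contrast-uniform $H^{3/2}$-estimates for inclusions were proved by Caloz, Dauge and Péron [11], and regularity for polyhedral transmission problems was studied by Knees [12]. Fukushima, Ji and Kang [13] obtained resistance-uniform estimates for perfectly conducting Lipschitz inclusions. The sign condition on the Rellich vector field and the threshold angle $\pi$ come from work on the mixed problem by Brown [14] and by Venouziou and Verchota [15]. Our key step is a flux estimate that is uniform in contrast and resistance simultaneously and holds up to the junction of the interface with the boundary (Lemma 3.6).

Section 2 recalls the model and the networks. Section 3 contains the error estimates, and Section 4 shows by examples that they are sharp. Section 5 concludes. Two local estimates are proved in the Appendix.

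## 2. Method

By a *Lipschitz set* we mean a bounded open set that, near each boundary point and after a rotation, is the region above the graph of a Lipschitz function. It may have several components. We write $(\cdot,\cdot)_G$ for the $L^2(G)$ inner product, $\|\cdot\|_{\sigma,G}$ for the $H^\sigma(G)$-norm, and $\chi_G$ for the indicator function. For $\sigma=1/2$ we use the seminorm

$$|u|_{1/2,G}^2=\iint_{G\times G}\frac{|u(\mathbf x)-u(\mathbf y)|^2}{|\mathbf x-\mathbf y|^{d+1}}\,d\mathbf x\,d\mathbf y .$$

The tangential gradient on $\partial G$ is denoted by $\nabla_\tau$.

### 2.1. The imperfect contact problem

Let $\Omega,\Omega^+,\Omega^-\subset\mathbb R^d$, $d=2,3$, be nonempty Lipschitz sets such that $\Omega$ is the disjoint union of $\Omega^+$, $\Omega^-$ and $\Gamma=\Omega\cap\partial\Omega^+=\Omega\cap\partial\Omega^-$. For $s=\pm$, put

$$D^s=\partial\Omega^s\cap\partial\Omega,\qquad J=\overline\Gamma\cap\partial\Omega .$$

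We call $J$ the *junction*. The sets $D^\pm$ partition $\partial\Omega$ up to a null set, and the outer normal $\mathbf n^s$ of $\Omega^s$ equals $\mathbf n_\Omega$ a.e. on $D^s$. We write

$$v^s=v|_{\Omega^s},\qquad \partial_sv=\nabla v^s\cdot\mathbf n^s,\qquad [v]=v^+-v^-\ \text{ on }\Gamma .$$

Derivatives are taken phase by phase. The broken space $H^\sigma(\Omega^\pm)$ has the norm $\|v\|^2_{\sigma,\Omega^\pm}=\sum_s\|v^s\|_{\sigma,\Omega^s}^2$.

Let $k=k^s>0$ in $\Omega^s$, and let $\alpha>0$, all three being constants. The model is

$$
\begin{aligned}
-k\Delta T&=f&&\text{in }\Omega^+\cup\Omega^-,&&(2.1a)\\
[T]&=\alpha k^-\partial_-T&&\text{on }\Gamma,&&(2.1b)\\
k^+\partial_+T+k^-\partial_-T&=0&&\text{on }\Gamma,&&(2.1c)\\
T&=g&&\text{on }\partial\Omega.&&(2.1d)
\end{aligned}
$$

We assume only that $f\in L^2(\Omega)$ and that $g$ is the trace of a function in $H^1(\Omega^\pm)$. The material parameters will enter through

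$$k_*=\min\{k^+,k^-\},\qquad \rho=\alpha+\frac1{k^+}+\frac1{k^-},\qquad \ell=\alpha k_* .$$

Unless stated otherwise, $C$ and $c$ denote positive constants that depend **only on the sets $\Omega^\pm$**.

Let $V^s=\{u\in H^1(\Omega^s):u=0\text{ a.e. on }D^s\}$, $V=V^+\times V^-$, and

$$A(u,\phi)=(k\nabla u,\nabla\phi)_\Omega+\alpha^{-1}([u],[\phi])_\Gamma .$$

The broken Poincaré inequality [4, Lemma 3.2] reads

$$\|\phi\|_{1,\Omega^\pm}^2\le C\left(\|\nabla\phi\|_{0,\Omega}^2+\|[\phi]\|_{0,\Gamma}^2+\|\phi\|_{0,\partial\Omega}^2\right),\qquad \phi\in H^1(\Omega^\pm). \tag{2.2}$$

In particular,

$$\|\phi\|_{1,\Omega^\pm}^2\le C\rho\,A(\phi,\phi),\qquad\phi\in V. \tag{2.3}$$

Hence there is a unique $T\in H^1(\Omega^\pm)$ with $T=g$ on $\partial\Omega$ and $A(T,\phi)=(f,\phi)_\Omega$ for all $\phi\in V$. This weak solution is the $T$ of all statements below.

A point of $J$ is a *wedge point* if, near it and in suitable polar coordinates $(r,\beta)$ (cylindrical coordinates $(r,\beta,x_3)$ if $d=3$),

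$$\Omega^+=\{0<\beta<\gamma^+\},\qquad\Omega^-=\{-\gamma^-<\beta<0\},\qquad\gamma^++\gamma^-<2\pi. \tag{2.4}$$

We call $\gamma^\pm$ its *contact angles*. If $\Omega$ and $\Omega^\pm$ are Lipschitz polygons, all points of $J$ are wedge points. If they are Lipschitz polyhedra, this holds outside a finite set of vertices, near each of which the three sets are cones.

### 2.2. The axis-augmented network

Fix $n\ge1$. As in [3, 4], let $\mathcal N_n^\pm$ consist of the functions

$$T_\theta(\mathbf x)=T_\theta^{aug}(\mathbf x,1)\chi_{\Omega^+}(\mathbf x)+T_\theta^{aug}(\mathbf x,-1)\chi_{\Omega^-}(\mathbf x),$$

where $T^{aug}_\theta$ is a tanh network on $\mathbb R^{d+1}$ with $n$ hidden layers. Widths and weights are unrestricted. The method minimizes a quadrature of the squared residuals of (2.1).

## 3. Error estimates

The residuals of a function $\phi$ are

$$
\begin{aligned}
\mathcal R^\Omega&=\|k\Delta\phi+f\|_{0,\Omega}^2,&\mathcal R^{\Gamma,1}&=\|[\phi]-\alpha k^-\partial_-\phi\|_{0,\Gamma}^2,\\
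\mathcal R^\partial&=\|\phi-g\|_{0,\partial\Omega}^2,&\mathcal R^{\Gamma,2}&=\|k^+\partial_+\phi+k^-\partial_-\phi\|_{0,\Gamma}^2 .
\end{aligned}
$$

Their sum is the residual $\mathcal R$ of [4]. We also define

$$\mathcal R_\rho=\rho^2\left(\mathcal R^\Omega+\mathcal R^{\Gamma,2}\right)+\mathcal R^{\Gamma,1}+\mathcal R^\partial\le\max\{1,\rho^2\}\,\mathcal R .$$

For instance, $\mathcal R_\rho\le9\mathcal R$ whenever $k^\pm\ge1$ and $\alpha\le1$, however large the contrast and however small the resistance. This section has two results.

- (Theorem 3.8) Under the assumption below, $\mathcal R_\rho$ controls the error with a geometric constant.
- (Theorem 3.13) For every Lipschitz partition and every weak solution, the residual can be made arbitrarily small.

**Assumption 3.1.** At least one of the following holds.

- (A1) Near each point of $J$, the set $\Omega$ is convex or of class $C^1$. This is no restriction if $J=\emptyset$.
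- (A2) The sets $\Omega$, $\Omega^\pm$ are polygons or polyhedra, and all contact angles are less than $\pi$.

For a Lipschitz set $G$, let

$$\mathcal H(G)=\{u\in H^{3/2}(G):\Delta u\in L^2(G)\}$$

with the graph norm, and let $\mathcal H^\pm=\mathcal H(\Omega^+)\times\mathcal H(\Omega^-)$. We use the following known facts. Parts (a) and (b) are from [16, 17]; see also [18, 19]. Part (c) is from [20], and (d) follows from [21] and (a).

**Lemma 3.2.** *Let $G$ be a Lipschitz set. The constants below depend only on $G$.*

*(a) Let $u\in H^1(G)$ and $\Delta u\in L^2(G)$. The conditions $u\in\mathcal H(G)$, $u|_{\partial G}\in H^1(\partial G)$, and $\partial_{\mathbf n}u\in L^2(\partial G)$ are equivalent. The norm of $\mathcal H(G)$ is equivalent to $\|\Delta u\|_{0,G}+\|u\|_{1,\partial G}$, and $\|\partial_{\mathbf n}u\|_{0,\partial G}\le C\|u\|_{\mathcal H(G)}$.*

*(b) For $u\in\mathcal H(G)$, we have $\|u\|_{1/2,G}\le C(\|\Delta u\|_{0,G}+\|u\|_{0,\partial G})$.*

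*(c) Restrictions of functions in $C^\infty(\mathbb R^d)$ are dense in $\mathcal H(G)$.*

*(d) The harmonic single layer potential is bounded from $L^2(\partial G)$ to $\mathcal H(G)$.*

By (a) and (c), Rellich's identity holds for $u\in\mathcal H(G)$ and every Lipschitz vector field $\mathbf h$:

$$
\begin{aligned}
&\int_{\partial G}(\mathbf h\cdot\mathbf n)\left(|\nabla_\tau u|^2-|\partial_{\mathbf n}u|^2\right)-2(\mathbf h\cdot\nabla_\tau u)\partial_{\mathbf n}u\\
&\qquad=\int_G(\operatorname{div}\mathbf h)|\nabla u|^2-2\nabla u\cdot(D\mathbf h)\nabla u-2(\mathbf h\cdot\nabla u)\Delta u .
\end{aligned}\tag{3.1}
$$

### 3.1. Uniform bounds for the dual problem

Assumption 3.1 is in force throughout this subsection. Let $E$ be the finite set of points of $J$ that are not wedge points if we are in case (A2) with $d=3$. Otherwise let $E=\emptyset$.

**Lemma 3.3.** *For $s=\pm$ there is a bounded vector field $\mathbf h$ such that*

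$$\mathbf h\cdot\mathbf n^s\ge1\ \text{ a.e. on }\Gamma,\qquad\mathbf h\cdot\mathbf n_\Omega\le0\ \text{ a.e. on }\partial\Omega. \tag{3.2}$$

*If $E=\emptyset$, it is Lipschitz. Otherwise it is smooth off $E$, and $|D\mathbf h|\le C/\operatorname{dist}(\cdot,E)$ in $\Omega$.*

*Proof.* We first find, near each $\mathbf x\notin E$, a constant vector satisfying (3.2). If $\mathbf x\notin\overline\Gamma$, the zero vector works.

If $\mathbf x\in\overline\Gamma$, the opposite phase $\Omega^{-s}$ is near $\mathbf x$ a Lipschitz epigraph in some direction $\mathbf e$. After scaling $\mathbf e$, we have $\mathbf e\cdot\mathbf n^s\ge1$ on $\Gamma$ near $\mathbf x$. This settles the case $\mathbf x\in\Gamma$.

Let $\mathbf x\in J$ and assume (A1). A truncated open cone with vertex $\mathbf x$ and axis $\mathbf e$ lies in $\Omega^{-s}\subset\Omega$. If $\Omega$ is $C^1$ near $\mathbf x$, this gives $\mathbf e\cdot\mathbf n_\Omega<0$ at $\mathbf x$, and hence nearby. If $\Omega$ is convex near $\mathbf x$, choose a small $\varepsilon>0$ and a ball $B(\mathbf x+\varepsilon\mathbf e,\delta)$ in the cone. For $\mathbf y\in\partial\Omega$ near $\mathbf x$, convexity gives

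$$(\mathbf x+\varepsilon\mathbf e-\mathbf y)\cdot\mathbf n_\Omega(\mathbf y)\le-\delta .$$

Thus $\mathbf e\cdot\mathbf n_\Omega(\mathbf y)<0$ when $|\mathbf x-\mathbf y|<\delta$.

Under (A2), a point of $J\setminus E$ has the form (2.4) with $\gamma^\pm<\pi$. By symmetry take $s=+$, so that $\mathbf n^+=(0,-1)$ on $\Gamma$ in the cross-section. The vector $\mathbf e=(\cot\varepsilon,-1)$ satisfies $\mathbf e\cdot\mathbf n^+=1$. On the two sides of $\partial\Omega$, the values of $\mathbf e\cdot\mathbf n_\Omega$ are $-\sin(\gamma^\pm\pm\varepsilon)/\sin\varepsilon$. Both are negative for small $\varepsilon$.

Conditions (3.2) are preserved by convex combinations, so a partition of unity finishes the proof if $E=\emptyset$. Near a point of $E$, we first patch the constant vectors on a small sphere and extend the result homogeneously of degree zero. This preserves (3.2), because the normals are constant along rays. We then patch as before. □

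We next treat perfect contact for all contrasts, including the two infinite ones. Let $X=H_0^1(\Omega)\cap\mathcal H^\pm$, with the norm of $\mathcal H^\pm$. For $t\in[0,1]$, put $t^+=t$ and $t^-=1-t$, and define

$$B_tw=(t^+\partial_+w+t^-\partial_-w)|_\Gamma,\qquad P_tw=(w-\Delta w,\ B_tw).$$

**Lemma 3.4.** *For every $t\in[0,1]$, the map $P_t:X\to L^2(\Omega)\times L^2(\Gamma)$ is an isomorphism, and $\|P_t^{-1}\|\le C$.*

*Proof.* If $P_tw=0$, Green's formula gives $\sum_st^s\|w^s\|_{1,\Omega^s}^2=0$. Thus $w$ vanishes in one phase. In the other phase it solves $w-\Delta w=0$ with zero Dirichlet data, so $w=0$. Hence every $P_t$ is injective.

*The case $t=1/2$.* Let $F\in L^2(\Omega)$, and let $b\in L^2(\Gamma)$ have compact support in $\Gamma$. Let $u$ be the single layer potential on $\Gamma$ normalized by $B_{1/2}u=b$. It is a single layer potential on each of $\partial\Omega^\pm$, so $\|u\|_{\mathcal H^\pm}\le C\|b\|_{0,\Gamma}$. It belongs to $H^1(\Omega)$ and is smooth near $\partial\Omega$, and

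$$\|u\|_{1,\partial\Omega}\le\sum_s\|u\|_{1,\partial\Omega^s}\le C\|b\|_{0,\Gamma}.$$

Solve $-\Delta y=F$ in all of $\Omega$ with $y=-u$ on $\partial\Omega$. By Lemma 3.2(a), $\|y\|_{\mathcal H(\Omega)}\le C(\|F\|_{0,\Omega}+\|b\|_{0,\Gamma})$. Also $B_{1/2}y=0$, since $y\in H^2_{loc}(\Omega)$. Thus $w=u+y\in X$ satisfies $(-\Delta w,B_{1/2}w)=(F,b)$, with a bound in $X$.

By density, $w\mapsto(-\Delta w,B_{1/2}w)$ is onto, and it is injective by Green's formula. The injective operator $P_{1/2}$ is a compact perturbation of this isomorphism. It is therefore an isomorphism.

*The case $t\ne1/2$.* By symmetry assume $t^+>t^-$. Let $w\in X$ and $b=B_tw$, and take $\mathbf h$ from Lemma 3.3 with $s=+$. Suppose first that $E=\emptyset$. Multiply (3.1) for $w^s$ by $t^s$ and add.

On $D^s$ we have $\nabla_\tau w^s=0$ a.e., so the boundary integrand is $-t^s(\mathbf h\cdot\mathbf n_\Omega)|\partial_sw|^2\ge0$. On $\Gamma$ the two tangential gradients agree, and the integrand is

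$$(\mathbf h\cdot\mathbf n^+)\left((t^+-t^-)|\nabla_\tau w|^2+t^-|\partial_-w|^2-t^+|\partial_+w|^2\right)-2(\mathbf h\cdot\nabla_\tau w)\,b .$$

Substituting $t^+\partial_+w=b-t^-\partial_-w$ gives

$$t^-|\partial_-w|^2-t^+|\partial_+w|^2=t^-\Big(1-\frac{t^-}{t^+}\Big)|\partial_-w|^2+\frac{2t^-}{t^+}b\,\partial_-w-\frac{b^2}{t^+}\ge-2|b||\partial_-w|-2b^2 .$$

The volume terms are at most $C\|w\|_{1,\Omega}\|w\|_X$. Therefore

$$(t^+-t^-)\|\nabla_\tau w\|_{0,\Gamma}^2\le C\left(\|b\|_{0,\Gamma}+\|w\|_{1,\Omega}\right)\|w\|_X. \tag{3.3}$$

Appendix A proves (3.3) when $E\neq\emptyset$. Lemma 3.2(a) and Young's inequality now give

$$\|w\|_X\le C_t\left(\|P_tw\|+\|w\|_{1,\Omega}\right),$$

where $C_t$ may depend on $t$. Since $X$ embeds compactly in $H^1(\Omega)$ and $P_t$ is injective, $P_t$ is bounded below.

*Uniformity.* The function $t\mapsto\inf_{\|w\|_X=1}\|P_tw\|$ is continuous and positive on $[0,1]$, so it has a positive minimum. The method of continuity, started at $t=1/2$, shows that every $P_t$ is onto. □

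The endpoints $t=0,1$ give the regularity of the mixed problem in each phase; compare [14, 15].

**Lemma 3.5.** *Let $F\in L^2(\Omega^s)$, $p\in L^2(\Gamma)$, and suppose that $u\in V^s$ satisfies*

$$(\nabla u,\nabla\phi)_{\Omega^s}=(F,\phi)_{\Omega^s}+(p,\phi)_\Gamma,\qquad\forall\phi\in V^s .$$

*Then there is $w\in X$ with $\nabla w=\nabla u$ in $\Omega^s$ and $\|w\|_X\le C(\|F\|_{0,\Omega^s}+\|p\|_{0,\Gamma})$. Moreover, $u\in\mathcal H(\Omega^s)$, $-\Delta u=F$, and $\partial_su=p$ on $\Gamma$.*

*Proof.* On each component of $\Omega^s$ whose boundary meets $D^s$ in a null set, subtract from $u$ its mean. Call the result $\tilde u\in V^s$. Testing with $\tilde u$ and using Poincaré's inequality gives $\|\tilde u\|_{1,\Omega^s}\le C(\|F\|_{0,\Omega^s}+\|p\|_{0,\Gamma})$.

Choose $t$ with $t^s=1$, and put $w=P_t^{-1}((F+\tilde u)\chi_{\Omega^s},p)$. Then $w^s$ and $\tilde u$ solve the same coercive problem for $1-\Delta$ in $V^s$. Hence they coincide. □

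For $F\in L^2(\Omega)$ and $\psi^\pm\in L^2(\Gamma)$, write

$$L(\phi)=(F,\phi)_\Omega+\sum_s(\psi^s,\phi^s)_\Gamma,\qquad|L|=\|F\|_{0,\Omega}+\sum_s\|\psi^s\|_{0,\Gamma}. \tag{3.4}$$

The next lemma rests on the observation that inserting a resistance cannot increase the $L^2$-norm of the flux through $\Gamma$.

**Lemma 3.6.** *Let $w\in V$ solve $A(w,\phi)=L(\phi)$ for all $\phi\in V$, and put $q=[w]/\alpha$. Then $w\in\mathcal H^\pm$,*

$$-k\Delta w=F,\qquad k^\pm\partial_\pm w=\psi^\pm\mp q\ \text{ on }\Gamma, \tag{3.5}$$

*and*

$$\|q\|_{0,\Gamma}+\sum_s\|k^s\partial_sw\|_{0,\partial\Omega^s}+\rho^{-1}\|w\|_{1,\Omega^\pm}\le C|L|. \tag{3.6}$$

*Proof.* The bound on $\|w\|_{1,\Omega^\pm}$ follows from (2.3) and the trace inequality.

Let $w_0\in H_0^1(\Omega)$ solve $(k\nabla w_0,\nabla\phi)_\Omega=L(\phi)$ for all $\phi\in H_0^1(\Omega)$. Then $k_*\|w_0\|_{1,\Omega}\le C|L|$. With $t=k^+/(k^++k^-)$, we have

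$$w_0=P_t^{-1}\left(\frac Fk+w_0,\ \frac{\psi^++\psi^-}{k^++k^-}\right),$$

because both sides solve the same problem in $H_0^1(\Omega)$ for the coercive form $(k\nabla\cdot,\nabla\cdot)_\Omega+(k\,\cdot,\cdot)_\Omega$. Lemma 3.4 gives $k_*\|w_0\|_X\le C|L|$.

On $\Gamma$, define

$$q_0=\psi^+-k^+\partial_+w_0=k^-\partial_-w_0-\psi^- .$$

The expression containing the smaller conductivity shows that $\|q_0\|_{0,\Gamma}\le C|L|$. For all $\phi\in V$, Green's formula and the definition of $w$ give

$$(k\nabla w_0,\nabla\phi)_\Omega+(q_0,[\phi])_\Gamma=L(\phi)=(k\nabla w,\nabla\phi)_\Omega+(q,[\phi])_\Gamma .$$

Take $\phi=w-w_0$, whose jump is $\alpha q$. Then

$$\|k^{1/2}\nabla(w-w_0)\|_{0,\Omega}^2+\alpha(q-q_0,q)_\Gamma=0 .$$

It follows that $\|q\|_{0,\Gamma}\le\|q_0\|_{0,\Gamma}\le C|L|$.

Finally, $u=k^\pm w^\pm$ satisfies the hypothesis of Lemma 3.5 with $p=\psi^\pm\mp q$. That lemma and Lemma 3.2(a) give the remaining assertions. □

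### 3.2. Bounds for the error in terms of the residual

The following lemma lets us dispense with regularity of $T$. It does not use Assumption 3.1.

**Lemma 3.7.** *There are $T_j\in\mathcal H^\pm$ that satisfy (2.1a)–(2.1c) and converge to $T$ in $H^1(\Omega^\pm)$. In particular, $\mathcal R(T_j)\to0$.*

*Proof.* For $j\ge1$, let $T_j\in H^1(\Omega^\pm)$ solve

$$A(T_j,\phi)+j(T_j-g,\phi)_{\partial\Omega}=(f,\phi)_\Omega,\qquad\forall\phi\in H^1(\Omega^\pm).$$

Then $-k\Delta T_j=f$, and $k^\pm\partial_\pm T_j$ equals $\mp[T_j]/\alpha$ on $\Gamma$ and $j(g-T_j)$ on $D^\pm$. Thus (2.1a)–(2.1c) hold, and $T_j\in\mathcal H^\pm$ by Lemma 3.2(a).

The bounded functional $\Lambda(\phi)=(f,\phi)_\Omega-A(T,\phi)$ vanishes on $V$, and $e_j=T_j-T$ satisfies

$$A(e_j,e_j)+j\|e_j\|_{0,\partial\Omega}^2=\Lambda(e_j).$$

By (2.2), the sequence $e_j$ is bounded in $H^1(\Omega^\pm)$, and $\|e_j\|_{0,\partial\Omega}\to0$. All its weak limit points therefore lie in $V$, so $\Lambda(e_j)\to0$. Using (2.2) again gives $e_j\to0$. □

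Define the weight

$$\omega(\mathbf x)=\min\{\operatorname{dist}(\mathbf x,\partial\Omega),\ \operatorname{dist}(\mathbf x,\Gamma)+\ell\}.$$

**Theorem 3.8.** *Let Assumption 3.1 hold. There is a constant $C$, depending only on $\Omega^\pm$, such that the following hold for all $k^\pm>0$, $\alpha>0$, all data $f,g$, and all $T_\theta\in\mathcal N_n^\pm$. The residuals are evaluated at $T_\theta$.*

*(i) The weak solution satisfies*

$$\|T-T_\theta\|_{1/2,\Omega^\pm}^2+\sum_s\|T^s-T_\theta^s\|_{0,\Gamma}^2+\int_\Omega\omega|\nabla(T-T_\theta)|^2\le C\,\mathcal R_\rho. \tag{3.7}$$

*(ii) If $T\in\mathcal H^\pm$ and $M=\sum_s\|\partial_s(T-T_\theta)\|_{0,\partial\Omega^s}$, then*

$$\|T-T_\theta\|_{1,\Omega^\pm}^2+\|[T-T_\theta]\|_{0,\Gamma}^2\le C\left(\mathcal R_\rho+\min\Big\{\frac{\mathcal R^{\Gamma,1}}{\ell},\,M(\mathcal R^{\Gamma,1})^{1/2}\Big\}+M(\mathcal R^\partial)^{1/2}\right). \tag{3.8}$$

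*Proof.* For $v\in\mathcal H^\pm$, put

$$R_0=-k\Delta v,\quad R_1=[v]-\alpha k^-\partial_-v,\quad R_2=k^+\partial_+v+k^-\partial_-v,\quad R_3=v|_{\partial\Omega},$$

$$\eta^2=\rho^2\left(\|R_0\|_{0,\Omega}^2+\|R_2\|_{0,\Gamma}^2\right)+\|R_1\|_{0,\Gamma}^2+\|R_3\|_{0,\partial\Omega}^2 .$$

Note that $\|\Delta v\|_{0,\Omega}\le\eta$.

Let $L$, $w$, $q$ be as in Lemma 3.6. Green's second identity in each phase gives

$$(F,v)_\Omega=(R_0,w)_\Omega+\sum_s(k^s\partial_sv,w^s)_\Gamma-\sum_s(k^s\partial_sw,v^s)_{\partial\Omega^s}.$$

By $[w]=\alpha q$ and (3.5),

$$
\begin{aligned}
\sum_s(k^s\partial_sv,w^s)_\Gamma&=(R_2,w^+)_\Gamma-(\alpha k^-\partial_-v,q)_\Gamma,\\
\sum_s(k^s\partial_sw,v^s)_\Gamma&=\sum_s(\psi^s,v^s)_\Gamma-(q,[v])_\Gamma .
\end{aligned}
$$

We obtain the representation

$$L(v)=(R_0,w)_\Omega+(R_1,q)_\Gamma+(R_2,w^+)_\Gamma-\sum_s(R_3,k^s\partial_sw)_{D^s}. \tag{3.9}$$

*Proof of (i).* Choose $F=0$ and $\psi^s=v^s|_\Gamma$. Then (3.9) and (3.6) give $\sum_s\|v^s\|_{0,\Gamma}\le C\eta$. Since also $\|R_3\|_{0,\partial\Omega}\le\eta$, Lemma 3.2(b) yields

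$$\|v\|_{1/2,\Omega^\pm}+\sum_s\|v^s\|_{0,\Gamma}\le C\eta. \tag{3.10}$$

On $\Gamma$ we have $\alpha k^-\partial_-v=[v]-R_1$ and $\alpha k^+\partial_+v=\alpha R_2-[v]+R_1$. As $\ell\le\alpha k^s$ and $\alpha\le\rho$, it follows that $\ell\|\partial_sv\|_{0,\Gamma}\le C\eta$. Appendix B proves the Caccioppoli-type inequality

$$\int_{\Omega^s}\omega|\nabla v|^2\le C\left(|v|_{1/2,\Omega^s}^2+\|\Delta v\|_{0,\Omega^s}^2+\ell^2\|\partial_sv\|_{0,\Gamma}^2\right), \tag{3.11}$$

whose right side is therefore at most $C\eta^2$.

Apply these bounds to $v=T_j-T_\theta$, with $T_j$ from Lemma 3.7. As $j\to\infty$, we have $\eta^2\to\mathcal R_\rho(T_\theta)$, and the left side of (3.7) is continuous on $H^1(\Omega^\pm)$. This proves (i).

*Proof of (ii).* Let $v=T-T_\theta$, so that $\eta^2=\mathcal R_\rho$. Choose $F=-\Delta v$ and $\psi^s=\partial_sv|_\Gamma$. Then $|L|\le\eta+M$, and Green's formula gives

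$$L(\phi)=(\nabla v,\nabla\phi)_\Omega\quad(\phi\in V),\qquad L(v)=\|\nabla v\|_{0,\Omega}^2-\sum_s(\partial_sv,R_3)_{D^s}.$$

Taking $\phi=w$ shows that $A(w,w)\le k_*^{-1}\|\nabla v\|_{0,\Omega}^2$. By (2.3) and $\alpha\|q\|_{0,\Gamma}^2\le A(w,w)$,

$$\|w\|_{1,\Omega^\pm}\le C\rho\|\nabla v\|_{0,\Omega},\qquad\|q\|_{0,\Gamma}\le\ell^{-1/2}\|\nabla v\|_{0,\Omega}.$$

Insert these bounds and (3.6) into (3.9):

$$\|\nabla v\|_{0,\Omega}^2\le C\eta\|\nabla v\|_{0,\Omega}+\|R_1\|_{0,\Gamma}\min\left\{\ell^{-1/2}\|\nabla v\|_{0,\Omega},\,C(\eta+M)\right\}+C(\eta+M)\|R_3\|_{0,\partial\Omega}.$$

Apply Young's inequality with each entry of the minimum in turn. This bounds $\|\nabla v\|^2_{0,\Omega}$ by the right side of (3.8). The remaining terms are bounded by (3.10). □

The hypothesis of (ii) holds if $T\in H^2(\Omega^\pm)$. It also follows from a condition on the data, and the contribution of $T$ to $M$ is then uniformly bounded.

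**Proposition 3.9.** *Under Assumption 3.1, if $g\in H^1(\partial\Omega)$, then $T\in\mathcal H^\pm$ and*

$$M\le C\left(k_*^{-1}\|f\|_{0,\Omega}+\|g\|_{1,\partial\Omega}\right)+\sum_s\|\partial_sT_\theta\|_{0,\partial\Omega^s}.$$

*Proof.* Let $\tilde g\in\mathcal H(\Omega)$ be the harmonic extension of $g$, and choose $s$ with $k^s\ge k^{-s}$. Let $u\in V^s$ minimize $\|\nabla(\tilde g+u)\|_{0,\Omega^s}$. Lemma 3.5 applies with $F=0$ and $p=-\partial_s\tilde g$, and provides $w\in X$.

The function $Y=\tilde g+w$ has no jump, equals $g$ on $\partial\Omega$, and satisfies $\|Y\|_{\mathcal H^\pm}\le C\|g\|_{1,\partial\Omega}$. By the choice of $u$,

$$A(T-Y,\phi)=(f,\phi)_\Omega-k_*(\nabla Y,\nabla\phi)_{\Omega^{-s}},\qquad\forall\phi\in V.$$

By Green's formula, the right side has the form (3.4) with $|L|\le\|f\|_{0,\Omega}+Ck_*\|g\|_{1,\partial\Omega}$. Apply Lemma 3.6 to $T-Y$ and divide by $k_*$. □

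**Remark 3.10.** Under the hypotheses of (1.1), $M$ is bounded by the piecewise $C^1$-norms of $T$ and $T_\theta$. Thus (3.8) implies (1.1), and for fixed parameters it removes the term $(\mathcal R^\Gamma)^{1/2}$. This removal does not need Assumption 3.1. Indeed, Green's formula gives

$$A(v,v)=(R_0,v)_\Omega+\alpha^{-1}(R_1,[v])_\Gamma+(R_2,v^+)_\Gamma+\sum_s(k^s\partial_sv,R_3)_{D^s}.$$

By (2.2) and Young's inequality, the left side of (3.8) is at most $C(k^\pm,\alpha)\,(\mathcal R+M(\mathcal R^\partial)^{1/2})$ for any Lipschitz partition, provided $T\in\mathcal H^\pm$.

**Remark 3.11.** Suppose that the boundary of every component of $\Omega^s$ meets $\partial\Omega$ in a set of positive measure. Then Lemma 3.5 also gives $k^s\|w^s\|_{1,\Omega^s}\le C|L|$ in Lemma 3.6. Hence, in (3.10), the weight $\rho$ may be lowered to $1/k^s$ for $R_0|_{\Omega^s}$, and also for $R_2$ if $s=+$. Moreover, (3.10) holds for every $v\in\mathcal H^\pm$ with $C$ independent of $\alpha$, so it persists at $\alpha=0$. For two isotropic phases, this extends the stability estimates of [8, 9] from $L^2$ to $H^{1/2}$, and to all Lipschitz interfaces satisfying Assumption 3.1.

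### 3.3. Attainability of small residuals

In [4, Theorem 3.6], small residuals are obtained for $n>1$ and piecewise $W^{3,\infty}$ solutions. Neither condition is needed, nor is Assumption 3.1.

**Lemma 3.12.** *Every pair of functions $u^\pm\in C^\infty(\mathbb R^d)$ is a limit of elements of $\mathcal N_n^\pm$ in $C^2(\overline{\Omega^+})\times C^2(\overline{\Omega^-})$. Consequently, $\mathcal N_n^\pm$ is dense in $\mathcal H^\pm$.*

*Proof.* Following [3, 4], consider $\frac{1+z}2u^+(\mathbf x)+\frac{1-z}2u^-(\mathbf x)$ on $\mathbb R^{d+1}$. Tanh networks with one hidden layer approximate any smooth function in $C^2$ on compact sets [22, Theorem 4.1]. Further layers are added by composing with $y\mapsto\varepsilon^{-1}\tanh(\varepsilon y)$, which tends to the identity in $C^2$ on bounded intervals. The last assertion follows from Lemma 3.2(c). □

**Theorem 3.13.** *For every weak solution $T$, every $n\ge1$ and every $\varepsilon>0$, there is $T_\theta\in\mathcal N_n^\pm$ with $\mathcal R(T_\theta)+\|T-T_\theta\|_{1,\Omega^\pm}^2<\varepsilon$.*

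*Proof.* By Lemma 3.2(a), $\mathcal R$ is continuous on $\mathcal H^\pm$. Combine Lemmas 3.7 and 3.12. □

## 4. Examples

### 4.1. Sharpness of the estimates

Let $d=2$, $\Omega=\{r<2\}$, $\Omega^-=\{r<1\}$, and $f=g=0$, so that $T=0$. The functions below are smooth up to the boundary of each phase. By Lemma 3.12, networks reproduce their norms and residuals to any accuracy.

**Example 4.1** (Boundary oscillations)**.** Fix $k^\pm$ and $\alpha$. Let $v_m=\chi(r)(r/2)^m\cos m\beta$, where $\chi$ is smooth, vanishes for $r\le5/4$, and equals $1$ for $r\ge3/2$. The interface residuals vanish, $\mathcal R^\Omega(v_m)$ decays exponentially, and $\mathcal R^\partial(v_m)=2\pi$.

The traces $\cos m\beta$ have no convergent subsequence in $L^2(\partial\Omega)$. By compactness of the trace, $v_m$ is unbounded in $H^\sigma(\Omega^+)$ for every $\sigma>1/2$. Since $\omega=2-r$ for $r\ge3/2$, we also have

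$$\int_\Omega\omega^\mu|\nabla v_m|^2\ge c\,m^{1-\mu},\qquad0\le\mu<1 .$$

Thus, in (3.7), the index $1/2$ cannot be raised and the power of $\omega$ cannot be lowered. In particular, the residual alone does not control the full $H^1$-error.

Finally, $v_m/m$ is bounded in $C^1$, its residual is of order $m^{-2}$, and its squared $H^1$-norm is of order $m^{-1}$. Hence the exponent $1/2$ of $\mathcal R^\partial$ in (3.8) is optimal.

**Example 4.2** (Interface oscillations)**.** Let $\ell\le1$. For an integer $1\le m\le1/\ell$, put

$$v^-=\frac{k_*}{k^-}r^m\cos m\beta,\qquad v^+=-\frac{k_*}{k^+}r^{-m}\cos m\beta .$$

Then $\mathcal R^\Omega=\mathcal R^{\Gamma,2}=0$, $\mathcal R^\partial\le2\pi\,4^{-m}$, and

$$[v]-\alpha k^-\partial_-v=-\left(\frac{k_*}{k^+}+\frac{k_*}{k^-}+\ell m\right)\cos m\beta .$$

The amplitude lies in $[1,3]$. With absolute constants, $\mathcal R^{\Gamma,1}$ is therefore of order $1$, while $M$ and $\|v\|_{1,\Omega^\pm}^2$ are of order $m$. Both the left side of (3.8) and the minimum in it are of order $m$, and the other terms stay bounded. For $m=\lfloor1/\ell\rfloor$, both entries of the minimum are attained up to constants.

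**Example 4.3** (A heated inclusion)**.** Put

$$v^+=\frac{\log(2/r)}{2k^+},\qquad v^-=\frac{1-r^2}{4k^-}+\frac\alpha2+\frac{\log2}{2k^+}.$$

Here $-k\Delta v=\chi_{\Omega^-}$, all other residuals vanish, and $\|v\|_{0,\Omega}\ge c\rho$. So the factor $\rho^2$ in front of $\mathcal R^\Omega$ has the optimal order for all parameters.

The example also works for $\alpha=0$. It shows that the residual in an inclusion needs a weight of order at least $1/k^+$, however large $k^-$ is. With the smaller weights of [8, (9)], the constant must therefore depend on the contrast when the inclusion is the better conductor.

### 4.2. Contact angles of at least $\pi$

Assumption 3.1 already fails for the L-shaped body formed by $\Omega^+=(-1,1)\times(0,1)$ and $\Omega^-=(0,1)\times(-1,0)$, where $\gamma^+=\pi$ at the origin. In such a case the residual does not control even the $L^2$-error. The construction regularizes a dual singular function, a classical object in the theory of corner singularities [23].

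**Theorem 4.4.** *Suppose that some wedge point has a contact angle of at least $\pi$. For any $k^\pm>0$ and $\alpha>0$ there is a nonzero $W\in L^2(\Omega)$ with the following property. For all data $f,g$, all $n\ge1$ and all $a\in\mathbb R$, there are $T_{\theta_j}\in\mathcal N_n^\pm$ such that*

$$\mathcal R(T_{\theta_j})\to0,\qquad T_{\theta_j}\to T+aW\ \text{ in }L^2(\Omega).$$

*Proof.* The pair of conditions (2.1b)–(2.1c) is invariant under relabeling the phases, and the functions we construct in $\mathcal H^\pm$ satisfy it exactly. We may thus assume $\gamma^+\ge\pi$ in (2.4), and then $\gamma^-<\pi$. Put

$$\lambda=\frac{\pi}{2\gamma^+}\in\Big(\frac14,\frac12\Big],\qquad Z=re^{i\beta}=x_1+ix_2,\qquad\zeta=r^\lambda e^{i\lambda\beta}.$$

For $-\gamma^-\le\beta\le\gamma^+$ we have $\operatorname{Re}\zeta\ge0$. For $\varepsilon\ge0$, define

$$\Psi_\varepsilon=\frac{\zeta^8}{(\zeta+\varepsilon)^9},\qquad\Phi_\varepsilon(Z)=\int_0^Z\Psi_\varepsilon\,dZ,\qquad u_\varepsilon=\chi\left(\chi_{\Omega^+}\operatorname{Re}\Psi_\varepsilon+\frac{\operatorname{Im}\Phi_\varepsilon}{\alpha k}\right).$$

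Here $\chi=\chi_1(r)$ if $d=2$, and $\chi=\chi_1(r)\chi_2(x_3)$ if $d=3$. The smooth cutoffs equal $1$ near zero, and $\chi$ is supported where (2.4) holds.

*Interface conditions.* For $\varepsilon>0$ we have $u_\varepsilon\in H^2(\Omega^\pm)$, because $8\lambda>2$. Both $\Psi_\varepsilon$ and $\Phi_\varepsilon$ are real on $\beta=0$, and $\partial_{x_2}\chi=0$ there. The Cauchy–Riemann equations give, on $\Gamma$,

$$[u_\varepsilon]=\chi\Psi_\varepsilon,\qquad k^\pm\partial_{x_2}u_\varepsilon^\pm=\chi\Psi_\varepsilon/\alpha .$$

Thus $u_\varepsilon$ satisfies (2.1b)–(2.1c).

*Interior terms.* Since $|\Psi_\varepsilon|\le r^{-\lambda}$, dominated convergence gives $u_\varepsilon\to u_0$ in $L^2(\Omega)$ as $\varepsilon\to0$. The expression multiplying $\chi$ is harmonic in each phase and independent of $x_3$. So each term of $\Delta u_\varepsilon$ is either supported away from $r=0$, or is that expression times $\chi_1\chi_2''$. Hence $-k\Delta u_\varepsilon$ converges in $L^2(\Omega)$ to some $f_0$.

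*Boundary terms.* On the side $\beta=\gamma^+$ we have $\operatorname{Re}(1/\zeta)=0$. Since $|\Psi_\varepsilon|\le1/\varepsilon$ and $|\Psi_\varepsilon-1/\zeta|\le9\varepsilon/|\zeta|^2$, on this side

$$\int_0^\infty|\operatorname{Re}\Psi_\varepsilon|^2dr\le\int_0^\infty\min\{\varepsilon^{-2},81\varepsilon^2r^{-4\lambda}\}\,dr\le C\varepsilon^{1/\lambda-2}.$$

This stays bounded as $\varepsilon\to0$, because $\lambda\le1/2$. Moreover, $\operatorname{Re}\Psi_\varepsilon\to0$ pointwise on this side, and $\Phi_\varepsilon\to\Phi_0=Z^{1-\lambda}/(1-\lambda)$ boundedly on the support of $\chi$. Therefore $u_\varepsilon|_{\partial\Omega}$ converges weakly in $L^2(\partial\Omega)$ to

$$g_0=\chi\operatorname{Im}\Phi_0/(\alpha k),$$

which is the trace of a function in $H^1(\Omega^\pm)$.

*Conclusion.* By Mazur's lemma, there are convex combinations $\tilde u_j$ of the $u_\varepsilon$, $\varepsilon>0$, such that

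$$(\tilde u_j,\,-k\Delta\tilde u_j,\,\tilde u_j|_{\partial\Omega})\to(u_0,f_0,g_0)\quad\text{in }L^2(\Omega)\times L^2(\Omega)\times L^2(\partial\Omega).$$

Let $U\in H^1(\Omega^\pm)$ be the weak solution with data $(f_0,g_0)$, and put $W=u_0-U$. Because of the term $r^{-\lambda}\cos\lambda\beta$, we have $u_0\notin H^1(\Omega^\pm)$. Hence $W\ne0$.

Apply Lemma 3.7 to $T-aU$, the weak solution with data $(f-af_0,g-ag_0)$, and call the approximants $S_j$. The functions $S_j+a\tilde u_j\in\mathcal H^\pm$ converge to $T+aW$ in $L^2(\Omega)$, and their residuals for the data $(f,g)$ tend to zero. Lemma 3.12 replaces them by networks. □

**Corollary 4.5.** *Let $\Omega$ and $\Omega^\pm$ be Lipschitz polygons or polyhedra, and let $n\ge1$. The following are equivalent.*

*(a) All contact angles are less than $\pi$.*

*(b) Estimate (3.7) holds with one constant for all $k^\pm>0$, $\alpha>0$, all data, and all $T_\theta\in\mathcal N_n^\pm$.*

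*(c) For at least one choice of $k^\pm>0$, $\alpha>0$ and data, every sequence in $\mathcal N_n^\pm$ with $\mathcal R\to0$ converges to $T$ in $L^2(\Omega)$.*

*Proof.* Theorem 3.8 shows that (a) implies (b), which clearly implies (c). If (a) fails, then (c) fails by Theorem 4.4. □

### 4.3. Discussion

The three test geometries of [4] lie in a square and satisfy (A1). This includes the straight interface that reaches the boundary.

The proof of Theorem 3.8 uses only that $T_\theta\in\mathcal H^\pm$. It therefore applies equally to other smooth activations and to a separate network in each phase. The functional $\mathcal R_\rho$ differs from $\mathcal R$ by one known scalar weight, so it is no more expensive to evaluate.

The results have some limitations. Passing from the integral residual to the collocation loss requires a quadrature estimate, which is assumed in [4] and is not addressed here. We do not analyze the optimizer, and Theorem 4.4 does not assert that training finds the wrong limits. For junctions that are neither convex, $C^1$, nor polyhedral, we do not give a complete classification.

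## 5. Conclusions

We analyzed the PINN for steady heat conduction in two Lipschitz phases with imperfect contact. Under a condition at the junction of the interface with the boundary, an explicitly weighted residual bounds the squared piecewise $H^{1/2}$-error and weighted gradient error linearly. The constant is independent of the network, the solution, the conductivities and the Kapitza constant. For boundary data in $H^1$, the same duality argument sharpens the $H^1$-estimate of Oh and Jo. The junction condition always holds in convex and $C^1$ domains. For polygons and polyhedra, it is exactly the condition under which vanishing residuals force convergence to the true temperature.

## Appendix

### A. Vertices of polyhedra

We prove (3.3) when $d=3$ and $E\ne\emptyset$. Let $w\in X$ and $b=B_tw$. We claim that

$$\sum_st^s\int_{\Omega^s}\frac{|\nabla w|^2}{\operatorname{dist}(\cdot,E)}\le C\left(\|b\|_{0,\Gamma}+\|w\|_{1,\Omega}\right)\|w\|_X. \tag{A.1}$$

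It suffices to work near one vertex, which we take as the origin. Put $r=|\mathbf x|$ and $u=\chi(r)w$, where the cutoff equals $1$ near $0$ and is supported where the sets are cones. The normal derivative of a radial function vanishes on the faces of a cone, so $B_tu=\chi b$. With $\kappa=1/\max\{r,\varepsilon\}$, Green's formula gives

$$\sum_st^s\int_{\Omega^s}\left(\kappa|\nabla u|^2+\kappa' u\,\partial_ru\right)=-\sum_st^s(\Delta u,\kappa u)_{\Omega^s}+(\chi b,\kappa u)_\Gamma. \tag{A.2}$$

Let $\Sigma^s\subset\mathbb S^2$ be the cross-section of the cone $\Omega^s$. Since $r^2\kappa'=-1$ for $r>\varepsilon$,

$$\int_{\Omega^s}\kappa'u\,\partial_ru=\frac12\int_{\Sigma^s}u(\varepsilon\mathbf y)^2\,d\mathbf y\ge0 .$$

Hardy's inequality in $\mathbb R^3$ gives $\|u/r\|_{0,\Omega}\le2\|\nabla u\|_{0,\Omega}$. So the first term on the right of (A.2) is at most $C\|w\|_X\|w\|_{1,\Omega}$.

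For the second term, note that $\partial\Sigma^\pm$ are simple closed spherical polygons, because the cones are Lipschitz. The curve $\partial\Sigma^+$ contains an arc corresponding to a face in $D^+$. Otherwise it would be contained in $\partial\Sigma^-$, and hence equal to it. The two phases would then fill the sphere up to a null set, which is impossible at a boundary point of the Lipschitz set $\Omega$.

Since $u=0$ on $D^+$, Poincaré's inequality on the curves $r\,\partial\Sigma^+$ gives

$$\|u/r\|_{0,\Gamma}\le C\|\nabla_\tau u\|_{0,\partial\Omega^+}\le C\|w\|_X .$$

Letting $\varepsilon\to0$ in (A.2) proves (A.1).

Now let $0\le\chi_\varepsilon\le1$ be a smooth function that vanishes within distance $\varepsilon$ of $E$, equals $1$ beyond distance $2\varepsilon$, and satisfies $|\nabla\chi_\varepsilon|\le C/\varepsilon$. The field $\chi_\varepsilon\mathbf h$ is Lipschitz and uniformly bounded, and its derivative is at most $C/\operatorname{dist}(\cdot,E)$ uniformly in $\varepsilon$. Repeat the derivation of (3.3) with this field, bounding the volume terms by (A.1). We obtain (3.3) with $\int_\Gamma\chi_\varepsilon|\nabla_\tau w|^2$ in place of $\|\nabla_\tau w\|_{0,\Gamma}^2$. Let $\varepsilon\to0$. □

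### B. The weighted gradient inequality

We prove (3.11). Write $G=\Omega^s$. By Vitali's lemma, $G$ is covered by balls $B_i=B(\mathbf x_i,r_i)$, with $\mathbf x_i\in G$ and $r_i=\omega(\mathbf x_i)/8$, such that the balls $\frac15B_i$ are disjoint.

Since $\omega$ is $1$-Lipschitz, $6r_i\le\omega\le10r_i$ on $2B_i$. Hence the balls $2B_i$ have bounded overlap. They lie in $\Omega$, and $6r_i\le\ell$ whenever $2B_i$ meets $\Gamma$.

Let $G_i=2B_i\cap G$, and let $u$ be $v$ minus its mean over $G_i$. As $G$ is Lipschitz, $|G_i|\ge cr_i^d$. Therefore

$$\|u\|_{0,G_i}^2\le\frac1{|G_i|}\iint_{G_i\times G_i}|v(\mathbf x)-v(\mathbf y)|^2\le Cr_i|v|_{1/2,G_i}^2 .$$

Take $\chi\in C_c^\infty(2B_i)$ with $0\le\chi\le1$, $\chi=1$ on $B_i$, and $|\nabla\chi|\le C/r_i$. For $y=\chi u$, Green's formula gives

$$\|\nabla y\|_{0,G}^2=\|u\nabla\chi\|_{0,G}^2-(\Delta v,\chi y)_G+(\partial_sv,\chi y)_\Gamma .$$

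The trace inequality $\|y\|_{0,\partial G}^2\le C(r_i\|\nabla y\|_{0,G}^2+r_i^{-1}\|y\|_{0,G}^2)$ and Young's inequality now yield

$$r_i\|\nabla v\|_{0,B_i\cap G}^2\le C\left(|v|_{1/2,G_i}^2+r_i^3\|\Delta v\|_{0,G_i}^2+r_i^2\|\partial_sv\|_{0,2B_i\cap\Gamma}^2\right).$$

Summing over $i$ proves (3.11). □
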